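# A Short Convergence Proof for the Latent Stochastic Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Li (2021) proposed a variance-reduced gradient algorithm for latent variable models and bounded the number of epochs it needs to reach an approximate stationary point. We give a short, self-contained proof of their main theorem, with the same rate, the same range of accuracies and universal constant 4. The proof treats a whole epoch as one stochastic gradient step, and needs no Lyapunov function and no comparison of posteriors at different parameter values. We make explicit two regularity conditions: the iterates start inside a convex region and stay there, and on that region the first two derivatives of the complete-data log-likelihood have a square-integrable envelope. An example shows that the theorem can fail without some such condition. The probability of the bound tends to one if the batch size grows or the total step length of an epoch shrinks.

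## 1. Introduction

Latent variable models explain observed responses through unobserved traits, such as factors or class labels. Their likelihood involves an integral over these traits, so its gradient usually has to be simulated. For large samples, it is natural to combine this simulation with subsampling and variance reduction.

Fang and Li (2021) developed such a method. Each epoch computes a snapshot gradient from $n_1$ observations and then takes $m$ corrected steps of size $\gamma$. Their main result (their Theorem 1) states that, with probability tending to one, the expected squared gradient falls below $\epsilon$ within $O(1/(\epsilon m\gamma))$ epochs. It applies whenever $\epsilon$ exceeds a large constant multiple of $\max\{1/n_1,(m\gamma)^2\}$.

Two features separate this result from the usual theory of variance reduction. First, the correction is biased, because it evaluates a score at the snapshot using a latent variable drawn at the current iterate. Second, the expectation is conditional on the batches, so a bound in full expectation is not enough.

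In this paper, we show that both features can be handled by elementary means. The theorem is trivial unless $m\gamma$ is small. When $m\gamma$ is small, the triangle inequality shows that an epoch is a step of length $m\gamma$ along the snapshot gradient, with relative error $O(m\gamma)$. The mean of the correction therefore never has to be computed. One descent inequality per epoch and one application of Markov's inequality finish the proof.

The assumptions printed in the source give smoothness for each pair of observed and latent values, but no uniformity over these pairs. On their own they do not imply the theorem. We therefore state where the iterates lie (R1) and which moment is finite (R2). Under these conditions we prove the whole statement, for exact and approximate posterior sampling, provided that $n_1\to\infty$ or $m\gamma\to0$.

Section 2 fixes the setting and gives two examples. Section 3 recalls the algorithm and discusses earlier work. Section 4 states the results, and Section 5 concludes. Complete proofs are in the Appendix.

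## 2. Preliminaries

### 2.1. Notation and Setting

A response $y$ and a latent variable $z$ have joint density $f_\theta(y,z)=f_\theta(y|z)p(z)$, with marginal $f_\theta(y)$ and posterior $p_\theta(z|y)$. The true parameter is $\theta^*$. Given $y_1,\dots,y_n$, put
$$
H_i(\theta,z)=-\log f_\theta(y_i,z),\qquad F(\theta)=-\frac1n\sum_{i=1}^n\log f_\theta(y_i).
$$
The factor $1/n$ matches the averaged gradients used by the algorithm. Derivatives are taken in $\theta$, and $\|\cdot\|$ is the Euclidean or operator norm.

Like the source, we work with models that can be differentiated under the integral sign. This gives the identities of Fisher and of Louis (1982):
$$
\nabla F(\theta)=\frac1n\sum_i \mathbb E_\theta[\nabla H_i\mid y_i],\qquad
\nabla^2F(\theta)=\frac1n\sum_i\Big\{\mathbb E_\theta[\nabla^2H_i\mid y_i]-\mathrm{Cov}_\theta[\nabla H_i\mid y_i]\Big\},
\tag{1}
$$
where the moments are taken over $z\sim p_\theta(\cdot|y_i)$.

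### 2.2. Examples

**Latent Class Model.** Let $Z$ take finitely many values with known probabilities. Given $Z=z$, let $Y_1,\dots,Y_J$ be independent Bernoulli variables with logits $\theta_{jz}$. Then $\|\nabla H_i\|\le\sqrt J$, $\|\nabla^2H_i\|\le1/4$ and $F\ge0$ on the whole parameter space.

**A Model with Heavy-Tailed Scores.** Let $Z=(U,W)$, where $U\sim N(0,1)$ and $W\sim\mathrm{Unif}(0,1)$ are independent, and let
$$
Y\mid Z\sim N\big(\theta+\sqrt{1-W}\,U,\;W\big).
$$
Then $Y\sim N(\theta,1)$ independently of $W$, so $\nabla F(\theta)=\theta-\bar y$. Given $Y=y_i$ and $W$, the score $\nabla H_i(\theta,Z)$ has law $N(\theta-y_i,(1-W)/W)$. Its posterior mean is finite and its posterior variance is infinite.

## 3. Algorithm

We recall the smooth case of the method, writing $x_s$ for the snapshot $\tilde\theta^s$.

**Algorithm 1** (Fang and Li, 2021). Set $x_0=\theta^0_0=\theta^0$. For $s=0,1,\dots$:

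1. Draw a uniformly random subset $B^s\subset\{1,\dots,n\}$ of size $n_1$.
2. Draw $z_i\sim p_{x_s}(\cdot|y_i)$ independently for $i\in B^s$, and set $u_s=\frac1{n_1}\sum_{i\in B^s}\nabla H_i(x_s,z_i)$.
3. Set $\theta^{s+1}_0=x_s$. For $t=0,\dots,m-1$, draw $i$ uniformly from $\{1,\dots,n\}$, draw $z\sim p_{\theta_t^{s+1}}(\cdot|y_i)$, and set
$$
d_t=\nabla H_i(\theta^{s+1}_t,z)-\nabla H_i(x_s,z),\qquad \theta^{s+1}_{t+1}=\theta^{s+1}_t-\gamma(u_s+d_t).
$$
4. Set $x_{s+1}=\theta_m^{s+1}$.

Every draw uses fresh randomness. Each posterior may be replaced by an approximation within total variation distance $c/\sqrt{n_1}$, chosen before the batch or index is drawn. Exact sampling corresponds to $c=0$.

**Connections to nonconvex variance reduction**

The algorithm extends SVRG (Johnson and Zhang, 2013). Nonconvex analyses of SVRG usually follow the individual inner steps. Reddi et al. (2016) use a Lyapunov function with varying weights, and Lei et al. (2017) use epochs of geometric length. Li and Li (2018) avoid both devices by a sharper estimate for each step. These arguments rely on an unbiased correction and give bounds in full expectation.

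Here the correction is biased, and Fang and Li attribute their term $(m\gamma)^2$ to the change of posterior within an epoch. Their proof is not in the body of their paper. We were unable to consult their supplement, so our comparison rests on their description and on the analyses just cited. We know of no other proof of their theorem.

**Connections to incremental gradient methods**

Viewing an epoch as one perturbed gradient step is an established idea. It appears for incremental methods in Bertsekas and Tsitsiklis (2000), and for shuffling methods in Nguyen et al. (2020) and Mishchenko et al. (2020). Malinovsky et al. (2021) analyze reshuffled SVRG for convex problems at comparable step sizes. Allen-Zhu (2018) also interprets an SVRG epoch as one long gradient step. We borrow this viewpoint.

**Connections to biased stochastic gradient methods**

Our descent calculation follows the pattern of Ghadimi and Lan (2013). Ajalloeian and Stich (2020) treat biased gradients, and Flynn et al. (2020) treat stopping times. What we add is the reduction of Algorithm 1 to this calculation, in a form that remains valid after conditioning on the batches.

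## 4. Theoretical Analysis

The assumptions of the source are the following.

- **A1** The pairs $(y_i,z_i)$ are i.i.d. from the model.
- **A2** The parameter set $\mathcal B\subset\mathbb R^p$ is compact.
- **A3** For every $z$, the density $f_\theta(y|z)$ is smooth in $\theta$.
- **A4** The population log-likelihood is strictly concave on $\mathcal B$.

We make two regularity conditions explicit.

- **R1** The iterates lie in a convex set $\Theta\supseteq\mathcal B$ on which $F$ is bounded below, and $\theta^0$ is a fixed interior point of $\Theta$.
- **R2** The function $V$ defined below satisfies $\mathbb E_{y\sim f_{\theta^*}}V(y)<\infty$.

Here
$$
\Lambda(y,z)=\sup_{\theta\in\Theta}\max\big\{1,\ \|\nabla\log f_\theta(y,z)\|,\ \|\nabla^2\log f_\theta(y,z)\|\big\}.
$$
For exact sampling, $V(y)=\sup_{\theta\in\Theta}\int\Lambda(y,z)^2p_\theta(z|y)\,dz$. For approximate sampling, $V(y)=\sup_z\Lambda(y,z)^2$, since total variation controls only bounded functions.

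Taking $\Theta=\mathcal B$ amounts to reading A2 as covering the iterates. Condition R2 then holds whenever the derivative bounds supplied by A2 and A3 are uniform in $(y,z)$. Taking $\Theta=\mathbb R^p$ places no restriction on the iterates, and the latent class model of Section 2.2 satisfies R1 and R2 with this choice.

Let $\mathbb E_B$ denote expectation conditional on the data and all the batches. As in the source, define
$$
T(\epsilon)=\min\Big\{s\ge0:\ \min_t\mathbb E_B\|\nabla F(\theta_t^s)\|^2\le\epsilon\Big\},
$$
where epoch $0$ consists of $\theta^0$ alone. Put $\Delta=F(\theta^0)-\inf_\Theta F$. This equals $F(\theta^0)-F(\bar\theta)$ when $\bar\theta$ is the maximum likelihood estimator over $\Theta$.

### 4.1. Main Result

**Theorem 1.** *Assume A1–A4, R1 and R2, and let $n_1\to\infty$ or $m\gamma\to0$ as $n\to\infty$. There is a constant $K$, independent of $n,n_1,m$ and $\gamma$, such that with probability tending to one,*
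$$
T(\epsilon)\le\frac{4\Delta}{\epsilon\,m\gamma}\qquad\text{simultaneously for all }\ \epsilon\ge K\max\Big\{\frac1{n_1},(m\gamma)^2\Big\}.
$$

This is Theorem 1 of Fang and Li with $C_1=4$. They do not display the growth condition, but their parameter choices satisfy both alternatives. Our proof does not use the concavity in A4.

Some addition to A1–A4 is unavoidable. The second model of Section 2.2 satisfies A1–A4 with $\mathcal B=[-1,1]$, and R1 with $\Theta=\mathbb R$. Take $m=1$, so that $x_{s+1}=x_s-\gamma u_s$. Then $\mathbb E_B\|\nabla F(x_s)\|^2=\infty$ for every $s\ge1$. Hence $T(\epsilon)=\infty$ for all $\epsilon<(\theta^0-\bar y)^2$, and the conclusion fails when $\theta^0\ne\theta^*$, $n_1\to\infty$ and $\gamma\to0$.

The complexity bound of the source follows by substitution, since an epoch evaluates $n_1+2m$ scores.

**Corollary 1.** *Assume A1–A4, R1 and R2. Let $0<\alpha\le3/2$, $n_1=m=\lceil n^{2\alpha/3}\rceil$ and $\gamma=n^{-\alpha}$. With probability tending to one, the first $T(\epsilon)$ epochs use at most $12\Delta n^\alpha/\epsilon$ score evaluations, for every $\epsilon\ge4Kn^{-2\alpha/3}$.*

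### 4.2. Finite-Sample Bound

Choose $G$ so large that $G^2>\mathbb E_{y\sim f_{\theta^*}}V(y)$ and the ball of radius $1/G$ about $\theta^0$ lies in $\Theta$. Set
$$
h=m\gamma,\qquad L=2G^2,\qquad \sigma^2=(1+4c^2)G^2,\qquad \nu=\sigma^2/n_1 .
$$
By the law of large numbers, the event $\mathcal E_n=\{\frac1n\sum_iV(y_i)\le G^2\}$ has probability tending to one. We deduce Theorem 1 from the following result.

**Theorem 2.** *Assume A1–A3, R1 and R2, and fix data in $\mathcal E_n$. Let $Lh\le1/32$ and $\epsilon_0\ge10\nu$, and put $\kappa=Lh\nu/\epsilon_0$. With probability at least $1-11\sqrt\kappa$ over the batches,*
$$
T(\epsilon)\le\frac{4\Delta}{\epsilon h}\qquad\text{for all }\epsilon\ge\epsilon_0 .
$$

Theorem 2 has no term $(m\gamma)^2$ in its accuracy threshold. The error made within an epoch is proportional to the snapshot gradient, so it shrinks together with that gradient. In Theorem 1, the term $(m\gamma)^2$ serves only to make large values of $m\gamma$ trivial and to force $\kappa\to0$.

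## 5. Conclusion

Under R1 and R2, the main convergence theorem for the latent stochastic gradient algorithm follows from treating each epoch as one minibatch step. The argument also shows that the stated rate is that of the plain batch method with step size $m\gamma$, which is the case of a single inner step. Explaining any further gain from the inner loop would need a finer analysis. We have not treated the non-smooth and network results of the source, or runs that leave the region where R2 holds.

## Appendix: Proofs

Fix data in $\mathcal E_n$. Below, $\mathbb E$ and $\mathbb P$ refer to all the randomness of the algorithm, and $\mathcal F_s$ is its history just before $B^s$ is drawn. Write
$$
g_s=\nabla F(x_s),\qquad e_s=u_s-g_s,\qquad \|X\|_B=(\mathbb E_B\|X\|^2)^{1/2}.
$$

### A. Two Lemmas

**Lemma 1.** *On $\Theta$ we have $\|\nabla F\|\le G$ and $\|\nabla^2F\|\le L$. Moreover, $\|g_0\|^2\le2L\Delta$ and $\mathbb E[\|e_s\|^2\mid\mathcal F_s]\le\nu$.*

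*Proof.* By (1) and Jensen's inequality, $\|\nabla F\|\le G$ and $\|\nabla^2F\|\le G+G^2\le L$. Taylor's formula then gives
$$
F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\qquad(x,x'\in\Theta).
\tag{2}
$$
The point $x'=\theta^0-g_0/L$ lies in $\Theta$ by the choice of $G$. Applying (2) with $x=\theta^0$ gives $\Delta\ge\|g_0\|^2/(2L)$.

Now condition on $\mathcal F_s$, and imagine that $X_i=\nabla H_i(x_s,z_i)$ is drawn for every $i\le n$. Let $\mu_i$ be its mean, and let $\bar\mu$ be the average of the $\mu_i$. Then $u_s$ has mean $\bar\mu$. By the variance formula for sampling without replacement, its variance is
$$
\frac1{n_1n}\sum_i\Big\{\mathbb E\|X_i-\mu_i\|^2+\frac{n-n_1}{n-1}\|\mu_i-\bar\mu\|^2\Big\}
\le\frac1{n_1n}\sum_i\mathbb E\|X_i\|^2\le\frac{G^2}{n_1}.
$$
For exact sampling, $\bar\mu=g_s$ by (1). For approximate sampling, each $\mu_i$ moves by at most $2c\sqrt{V(y_i)/n_1}$, so $\|\bar\mu-g_s\|^2\le4c^2G^2/n_1$. Adding the variance and the squared bias gives the bound $\nu$. ∎

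**Lemma 2 (an epoch is one step).** *If $Lh\le1/2$, then $x_{s+1}=x_s-h(u_s+r_s)$, where*
$$
\|r_s\|_B\le2Lh\|u_s\|_B\qquad\text{and}\qquad\|x_{s+1}-x_s\|_B\le2h\|u_s\|_B .
$$

*Proof.* Write $\theta_t$ for $\theta_t^{s+1}$. Both terms of $d_t$ use the same pair $(i,z)$, so $\|d_t\|\le\Lambda(y_i,z)\|\theta_t-x_s\|$. Given the past and all the batches, $i$ is still uniform and $z$ still has its prescribed law. The conditional mean of $\Lambda(y_i,z)^2$ is therefore at most $G^2\le L^2$, and
$$
\|d_t\|_B\le L\|\theta_t-x_s\|_B .
$$
Since $\theta_t-x_s=-\gamma\sum_{k<t}(u_s+d_k)$, induction on $t\le m$ gives
$$
\|\theta_t-x_s\|_B\le\gamma t\,(1+2Lh)\|u_s\|_B\le2h\|u_s\|_B .
$$
Take $r_s=\frac1m\sum_{t<m}d_t$. ∎

### B. Proof of Theorem 2

If $\|g_0\|^2\le\epsilon_0$, then $T(\epsilon)=0$ for all $\epsilon\ge\epsilon_0$. Otherwise, put $D=\Delta/h$ and $S=\lfloor4D/\epsilon_0\rfloor+1$. Lemma 1 gives $D\ge\epsilon_0/(2Lh)\ge\epsilon_0$, and hence
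$$
S\le5D/\epsilon_0,\qquad \nu\le2\kappa D .
\tag{3}
$$
The hypotheses also give $\kappa\le1/320$.

It suffices to show that
$$
A:=\sum_{s<S}\|g_s\|_B^2\le4D
$$
with probability at least $1-11\sqrt\kappa$. Indeed, suppose that $T(\epsilon)>4D/\epsilon$ for some $\epsilon\ge\epsilon_0$. The snapshot $x_s$ is an iterate of epoch $s$, so each of the first $\lfloor4D/\epsilon\rfloor+1\le S$ terms of $A$ exceeds $\epsilon$. This forces $A>4D$.

**Descent.** By (2), Lemma 2 and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\tfrac1h\,\mathbb E_B[F(x_{s+1})-F(x_s)]
&\le-\mathbb E_B\langle g_s,u_s\rangle+2Lh\big(\|g_s\|_B\|u_s\|_B+\|u_s\|_B^2\big)\\
&\le-\mathbb E_B\langle g_s,u_s\rangle+8Lh\big(\|g_s\|_B^2+\|e_s\|_B^2\big).
\end{aligned}
$$
The second line uses that $\|g_s\|_B$ and $\|u_s\|_B$ are both at most $\|g_s\|_B+\|e_s\|_B$.

Split $e_s=b_s+\xi_s$, where $b_s=\mathbb E[e_s\mid\mathcal F_s]$. By Lemma 1, $\|b_s\|^2\le\nu$ and $\mathbb E[\|\xi_s\|^2\mid\mathcal F_s]\le\nu$. Since $|\langle g_s,b_s\rangle|\le\frac14\|g_s\|^2+\nu$, we have
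$$
\langle g_s,u_s\rangle\ge\tfrac34\|g_s\|^2-\nu+\langle g_s,\xi_s\rangle .
$$
Insert this bound, use $8Lh\le1/4$, and sum over $s<S$. The values of $F$ telescope, and $2S\nu\le D$ by (3). We obtain
$$
A\le3D+\mathbb E_B[R-2M],\qquad R=16Lh\sum_{s<S}\|e_s\|^2,\qquad M=\sum_{s<S}\langle g_s,\xi_s\rangle .
\tag{4}
$$

**The remainder.** By Lemma 1 and (3),
$$
\mathbb ER\le16LhS\nu\le80\kappa D\le D .
$$
The terms of $M$ are square-integrable martingale differences. Thus $\mathbb EM=0$, and (4) gives $\mathbb EA\le4D$. These terms are also orthogonal, so by (3),
$$
\mathbb EM^2\le\nu\,\mathbb EA\le8\kappa D^2 .
$$
Finally, (4) and Markov's inequality give
$$
\mathbb P(A>4D)\le\frac{\mathbb E[R+2|M|]}{D}\le80\kappa+2\sqrt{8\kappa}\le11\sqrt\kappa,
$$
where the last step uses $\kappa\le1/320$. ∎

### C. Proof of Theorem 1

Take $K=\max\{10\sigma^2,(32LG)^2\}$ and $\epsilon_0=K\max\{1/n_1,h^2\}$, and fix data in $\mathcal E_n$.

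If $Lh>1/32$, then $\epsilon_0\ge G^2\ge\|g_0\|^2$, so $T(\epsilon)=0$ for all $\epsilon\ge\epsilon_0$.

Otherwise Theorem 2 applies. Since $\epsilon_0\ge K/n_1$ and $\epsilon_0\ge Kh/\sqrt{n_1}$, we have $\kappa\le\frac L{10}\min\{h,n_1^{-1/2}\}$. The conclusion therefore fails with probability at most
$$
\Pr(\mathcal E_n^c)+4\sqrt{L\min\{m\gamma,\,n_1^{-1/2}\}},
$$
which tends to zero. ∎
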